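# When Known Interference Costs Capacity: Deterministic Dirty Paper Codes against a State-Aware Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic codes of power $P$, under the maximal probability of error, for the dirty paper channel with a jammer of power $\Lambda$ who knows the message and the Gaussian interference. With shared randomness, the interference is known to cost nothing. We show that this can fail for deterministic codes. The capacity is positive exactly when $P>2\Lambda$. If $P>(9-4\sqrt2)\Lambda\approx3.34\Lambda$ and the noise variance exceeds an explicit value, we determine the capacity, and it does not depend on the interference power. If $2\Lambda<P<(9-4\sqrt2)\Lambda$ and the noise is strong enough, then strong interference strictly lowers the capacity, and the loss can be an arbitrarily large factor. In the low signal-to-noise limit we find the exact boundary between these behaviours for every positive interference-to-noise ratio. We also find the limiting capacity on part of the lossy side, which for strong interference covers $P\ge2.86\Lambda$. In the absence of noise, we show that the Gilbert–Varshamov rate is achievable at every interference power.

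## I. Introduction

This paper asks whether writing on dirty paper remains lossless under jamming when the code is deterministic. Costa [1], building on Gel'fand and Pinsker [2], proved that Gaussian interference known to the encoder does not reduce the capacity of a Gaussian channel. Budkuley, Dey and Prabhakaran [3] proved that this survives a jammer who knows the message and the interference, provided the encoder and decoder share secret randomness. In [4] they describe the deterministic capacity of the same channel as a hard problem and leave it aside. The difficulty is that the jammer can now compute the transmitted codeword.

Much of the work on Gaussian arbitrarily varying channels (AVCs) concerns a jammer who does not know the codeword. Hughes and Narayan [5] found the randomized capacity in that setting, and Csiszár and Narayan [6] found the deterministic capacity under average error. Sarwate and Gastpar [7] added interference known only to the encoder, and showed that it can help the user.

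When the jammer knows the codeword and there is neither noise nor interference, the problem is that of spherical codes. Blachman [8] showed that the rate is positive exactly when $P>2\Lambda$, and gave the Gilbert–Varshamov (GV) lower bound. See [9] for later work. For finite alphabets, Ahlswede [10] and Csiszár and Körner [11] determined the maximal error capacity of a class of noisy AVCs by combining a short list with pairwise tests. Chen and Boche [12] adapted that scheme to obtain achievable rates for finite-alphabet channels with a random state.

We consider the channel and error criterion of [3] with deterministic codes. Our main finding is that Costa's theorem has a sharp threshold. When the noise is strong enough, the interference is free at every power if $P>(9-4\sqrt2)\Lambda$, and it is not free if $2\Lambda<P<(9-4\sqrt2)\Lambda$. Dirty paper losses are familiar when one code must serve several different interference sequences [13]. Here there is a single sequence, and the encoder knows it exactly.

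Our scheme is Costa's, with the minimum angle decoder used in [3], and its analysis follows the idea of [10], [11]. Tuning Costa's parameter for a purpose other than capacity has precedents in work on error exponents [14], [15]. The main new ingredient is the converse, which applies to all codes. It combines Rankin's packing bound [16] with the displacement convexity of entropy [17], [18] and an identity of de Bruijn type [19].

Section II describes the problem and Section III states the results. Sections IV, V and VI prove the three theorems. Section VII discusses what remains open, and Section VIII concludes. The lemmas are proved in the appendix.

## II. System Model and Problem Description

For vectors in $\mathbb R^n$ we use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_ix_iy_i$, and write $|\mathbf x|^2=\langle\mathbf x,\mathbf x\rangle$. Logarithms are natural. The channel output is
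$$\mathbf Y=\mathbf X+\mathbf S+\mathbf J+\mathbf Z .$$
The state (interference) $\mathbf S$ has i.i.d. $\mathcal N(0,\sigma_S^2)$ entries. The noise $\mathbf Z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and is independent of everything else.

A *deterministic code* with $M$ messages consists of a measurable encoder $f$, with $|f(m,\mathbf s)|^2\le P$ for all $m$ and $\mathbf s$, and a measurable decoder $g:\mathbb R^n\to\{1,\dots,M\}$. The encoder sends $\mathbf X=f(m,\mathbf S)$. The jammer knows the code, $m$ and $\mathbf S$, and must satisfy $|\mathbf J|^2\le\Lambda$, where $\Lambda>0$. The *maximal probability of error* is
$$P_e=\max_m\ \sup_{p_{\mathbf J|m,\mathbf S}}\ \mathbb P\big(g(\mathbf Y)\ne m\big).$$

A rate $R$ is *achievable* if there are codes with $M\ge e^{nR}$ and $P_e\to0$ as $n\to\infty$. The *capacity* $C$ is the supremum of the achievable rates. We write $C(\sigma_S)$ when comparing interference powers.

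## III. The Main Results

For $P>2\Lambda$, put
$$w_1=\sqrt P-\sqrt\Lambda,\qquad w_2=\sqrt P-\sqrt{2\Lambda}.$$
Then $2w_2>w_1$ if and only if $P>(9-4\sqrt2)\Lambda$. The value of the correlated jamming game [20] and the GV rate are
$$C^*=\begin{cases}\frac12\log\left(1+\frac{w_1^2}{\sigma^2}\right),&\Lambda+\sigma^2\ge\sqrt{P\Lambda},\\[2pt] \frac12\log\frac{P}{\Lambda+\sigma^2},&\text{otherwise,}\end{cases}\qquad R_{GV}=\frac12\log\frac{P^2}{4\Lambda(P-\Lambda)} .$$
For $0<\alpha\le1$, define
$$R_1(\alpha)=-\frac12\log\left[\Big(1-\frac{\alpha w_1}{\sqrt P}\Big)^2+\frac{\alpha^2\sigma^2}{P}\right],$$
$$R_2(\alpha)=-\log\max_{0\le s\le1}2\sqrt{1-s^2}\,\Big(\alpha\sqrt{\Lambda/P}+(1-\alpha)s\Big).$$
None of these quantities depends on $\sigma_S$.

**Theorem 1.** Let $\sigma,\sigma_S\ge0$. If $P\le2\Lambda$, then $C=0$. If $P>2\Lambda$, then
$$0<\sup_{0<\alpha\le1}\min\{R_1(\alpha),R_2(\alpha)\}\le C\le C^*,\tag{1}$$
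and the following hold.

(a) If $P>(9-4\sqrt2)\Lambda$ and $\sigma^2\ge3\Lambda w_1/(2w_2-w_1)$, then $C=C^*$ for every $\sigma_S$.

(b) If $\sigma=0$, then $C\ge R_{GV}$ for every $\sigma_S$.

(c) If $\sigma_S=0$, then $C\ge\min\{C^*,R_{GV}\}$.

Part (c) is the Gaussian counterpart of [11] and serves as our benchmark. It gives $C(0)=C^*$ for large $\sigma$. Hence, for every $P>2\Lambda$,
$$\lim_{\sigma\to\infty}2\sigma^2C(0)=w_1^2.\tag{2}$$

For $\sigma,\sigma_S>0$, define
$$\mu=\sqrt{1+\frac{\sigma^2}{\sigma_S^2}},\qquad\theta=\max\Big\{0,\ 1-(1+\mu)\frac{w_2}{w_1}\Big\},\qquad\theta_0=\frac1{5\mu^3}.$$

**Theorem 2.** For all $P>2\Lambda$ and $\sigma,\sigma_S>0$,
$$2\sigma^2C\le w_1^2\big(1-\min\{\theta,\theta_0\}^2\big)\tag{3}$$
and
$$2\sigma^2C\le w_1^2\,(3+\mu)\sqrt{2w_2/w_1}.\tag{4}$$

The next result concerns low signal-to-noise ratio. By scaling, this is also the limit of infinite bandwidth.

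**Theorem 3.** Fix $P>2\Lambda$. Let $\sigma\to\infty$ with $\sigma_S/\sigma$ converging to a limit in $(0,\infty]$, and let $\mu,\theta,\theta_0$ denote their limiting values. Then $\liminf2\sigma^2C\ge w_1^2(1-\theta^2)$. If $\theta\le\theta_0$, then
$$\lim2\sigma^2C=w_1^2(1-\theta^2).\tag{5}$$
Moreover, $C(\sigma_S)/C(0)\to1$ if and only if
$$\sqrt{P/\Lambda}\ \ge\ \sqrt2+\frac{\sqrt2-1}{\mu}.\tag{6}$$

For strong interference, meaning $\sigma_S/\sigma\to\infty$, formula (5) gives
$$\lim2\sigma^2C=\begin{cases}(\sqrt P-\sqrt\Lambda)^2,&P\ge(9-4\sqrt2)\Lambda,\\ 4(\sqrt2-1)\sqrt\Lambda\,(\sqrt P-\sqrt{2\Lambda}),&2.86\Lambda\le P\le(9-4\sqrt2)\Lambda.\end{cases}$$

**Corollary 4.** If $2\Lambda<P<(9-4\sqrt2)\Lambda$, then $C(\sigma_S)<C(0)$ whenever $\sigma$ and $\sigma_S/\sigma$ are large enough. The infimum of $C(\sigma_S)/C(0)$ over all parameters with $P>2\Lambda$ is zero.

*Proof.* In the stated range, $\min\{\theta,\theta_0\}$ is bounded away from zero for $\mu$ near $1$. Compare (3) with (2). For the second claim, take $\sigma_S=\sigma\to\infty$ in (4) and (2), and then let $P\downarrow2\Lambda$. ∎

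The threshold has a simple explanation. For $\alpha=a\sqrt P/\sigma^2$ and large $\sigma$, we have $\sigma^2R_1\approx aw_1-a^2/2$ and $\sigma^2R_2\approx aw_2$. The first expression measures protection against cancellation and noise, and it peaks at $a=w_1$. The second measures protection against a push toward another codeword. At $a=w_1$, it is large enough only if $2w_2\ge w_1$. Theorem 2 shows that no other code escapes this conflict.

## IV. Proof of Theorem 1

From now on we scale so that $P=1$, and write $Q=\sigma_S^2$ and $N=\sigma^2$. In this section, $\lambda=\sqrt\Lambda$ and $b=1-\lambda$.

Fix $\alpha\in(0,1]$ and let $P_U=1+\alpha^2Q$. In $\mathbb R^3$ with its ordinary inner product, put
$$u=(1,\alpha\sqrt Q,0),\qquad v=(1,\sqrt Q,0).$$
We will show that $R>0$ is achievable if it satisfies two conditions.

**(C1)** For some $\beta>0$, $\ (|u-\beta v|+\beta\lambda)^2+\beta^2N<e^{-2R}$.

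**(C2)** $\langle v,u-u'\rangle>\lambda|u-u'|$ for every $u'\in\mathbb R^3$ with $|u'|=|u|$ and $|u'_3|\ge e^{-R}$.

### A. Codebook Construction

Fix a small $\epsilon>0$.

*Encoding:*

- Generate $M=2\lceil e^{nR}\rceil$ bins, each with $K=\lceil P_U^{n/2}e^{n\epsilon}\rceil$ codewords. All codewords are independent and uniform on the sphere $|\mathbf u|^2=P_U$.
- Let $\hat{\mathbf S}=\mathbf S/|\mathbf S|$, or a fixed unit vector if $\mathbf S=0$. To send $m$, find the first codeword $\mathbf U$ in bin $m$ with $|\langle\mathbf U,\hat{\mathbf S}\rangle-\alpha\sqrt Q|\le\epsilon$.
- Transmit the unit vector $\mathbf X$ along the component of $\mathbf U$ orthogonal to $\hat{\mathbf S}$. If no such codeword exists, transmit zero.

*Decoding:* Output the bin of a codeword that has the largest inner product with $\mathbf Y$.

### B. Some Important Lemmas

The first lemma is standard. It follows from the beta distributions of squared projections of a uniform vector.

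**Lemma 5.** Let $\mathbf U$ be uniform on the sphere $|\mathbf u|^2=P_U$. For a fixed two-dimensional subspace and $0<r<\sqrt{P_U}$, the probability that $\mathbf U$ lies within distance $r$ of it is $(r/\sqrt{P_U})^{n-2}$. For a fixed unit vector $\mathbf e$,
$$\mathbb P\big(|\langle\mathbf U,\mathbf e\rangle-\alpha\sqrt Q|\le\epsilon\big)\ge P_U^{-n/2}e^{-o(n)}.$$

Take $r=e^{-R-2\epsilon}$, so that
$$MK\,(r/\sqrt{P_U})^{n-2}=O(e^{-n\epsilon}).\tag{7}$$
Let $\mathcal T$ be an $\epsilon$-net of size $e^{O(n)}$ for the ball of radius $|v|+\lambda+1$ in $\mathbb R^n$. With $\beta$ as in (C1), put
$$\phi_{\mathbf t}(\mathbf u)=\mathbb P\big(|\mathbf u-\beta(\mathbf t+\mathbf Z)|\le r\big).$$
The next lemma says that, wherever the jammer moves the signal, only a few codewords are likely competitors.

**Lemma 6.** With probability tending to one, the following holds for every $\mathbf t\in\mathcal T$. At most $n^2$ codewords have $\phi_{\mathbf t}>n^{-3}$, and the sum of $\phi_{\mathbf t}$ over the other codewords is at most $1/n$.

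The last lemma relates the two conditions to $R_1$ and $R_2$.

**Lemma 7.** If $R<R_1(\alpha)$, then (C1) holds. If $R<R_2(\alpha)$, then (C2) holds. With $A=\alpha\lambda$ and $B=1-\alpha$,
$$(A+B)^2\le e^{-2R_2(\alpha)}\le B^2+2\sqrt2AB+4A^2.\tag{8}$$

### C. Probability of Error Analysis

*Achievability:* Assume (C1) and (C2), and fix $m$. Each of the following events has probability tending to one.

1. The encoder finds $\mathbf U$, and $\big||\mathbf S|-\sqrt Q\big|\le\epsilon$. This follows from Lemma 5 and the law of large numbers.
2. Every codeword outside bin $m$ is farther than $r$ from the plane spanned by $\mathbf X$ and $\hat{\mathbf S}$. These codewords are independent of the plane, so Lemma 5 and (7) apply.
3. The conclusion of Lemma 6 holds.

Fix a codebook and a state for which all three events occur, and put $\mathbf V=\mathbf S+\mathbf X$.

Let $\mathbf U'$ be a codeword outside bin $m$. Extend $\mathbf X,\hat{\mathbf S}$ to an orthonormal basis of their span with $\mathbf U'$. In this basis, $\mathbf U=u+O(\epsilon)$ and $\mathbf V=v+O(\epsilon)$. The vector $\mathbf U'$ has norm $|u|$, and its third coordinate exceeds $r$ in absolute value. By (C2) and compactness, there is $\Delta>0$ such that, for small $\epsilon$ and every feasible $\mathbf J$,
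$$\langle\mathbf V+\mathbf J,\mathbf U-\mathbf U'\rangle\ge\langle\mathbf V,\mathbf U-\mathbf U'\rangle-\lambda|\mathbf U-\mathbf U'|\ge\Delta .$$
Thus any one such $\mathbf U'$ beats or ties $\mathbf U$ with probability at most $e^{-cn}$ over $\mathbf Z$, for a constant $c>0$.

Now fix $\mathbf J$, and choose $\mathbf t\in\mathcal T$ within $\epsilon$ of $\mathbf V+\mathbf J$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $\mathbf J$,
$$|\mathbf U-\beta\mathbf Y|^2\le(|u-\beta v|+\beta\lambda)^2+\beta^2N+O(\epsilon)\le(r-\beta\epsilon)^2 .$$
The last step uses (C1) and small $\epsilon$. All codewords have equal norm, so any $\mathbf U'$ that beats or ties $\mathbf U$ is at least as close to $\beta\mathbf Y$. It then satisfies $|\mathbf U'-\beta(\mathbf t+\mathbf Z)|\le r$.

Apply the pairwise bound to the at most $n^2$ likely competitors, and Lemma 6 to the others. The error probability is at most $o(1)+n^2e^{-cn}+1/n$, simultaneously for all feasible $\mathbf J$.

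The worst-case error, averaged over the codebook, the state and the message, therefore vanishes. Fix a good codebook and discard the worse half of the messages. This proves that $R$ is achievable.

Lemma 7 now gives the lower bound in (1). It is positive because, for small $\alpha$, we have $R_1(\alpha)=\alpha w_1+O(\alpha^2)$ and, by (8),
$$R_2(\alpha)\ge\alpha w_2-O(\alpha^2).\tag{9}$$

For part (a), take $\alpha^*=\min\{1,b/(b^2+N)\}$. Substitution gives $R_1(\alpha^*)=C^*$ and $B/A\le N/(b\lambda)$. For every $\alpha$,
$$e^{-2R_1(\alpha)}=(A+B)^2+A^2N/\lambda^2 .$$
By (8), it follows that $R_2(\alpha^*)\ge R_1(\alpha^*)$ whenever
$$3+(2\sqrt2-2)\frac N{b\lambda}\le\frac N{\lambda^2}.$$
This rearranges to the hypothesis of (a).

For part (b), take $\alpha=(1-2\lambda^2)/(1-\lambda^2)$. The log-concave function $2\sqrt{1-s^2}(A+Bs)$ is then stationary at $s=\lambda$, where it equals $2\lambda\sqrt{1-\lambda^2}$. Hence $R_2(\alpha)=R_{GV}$. Since $N=0$, (8) gives $R_1(\alpha)\ge R_2(\alpha)$.

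For part (c), we have $u=v=(1,0,0)$. Condition (C1) with $\beta=\alpha^*$ reads $R<C^*$. Condition (C2) asks that $|u-u'|>2\lambda$. Since $|u-u'|^2\ge2-2\sqrt{1-e^{-2R}}$, it holds for $R<R_{GV}$.

*Converse:* First let $P>2\Lambda$. We use the attack of [20] and reveal $\mathbf S$ to the decoder. If $\Lambda+N\ge\lambda$, the jammer sends $-\lambda\mathbf X$.

Otherwise, put $c=\Lambda+N$. The jammer sends $-c\mathbf X$ plus independent white Gaussian noise of variance slightly below $\Lambda-c^2$. This vector is feasible with probability tending to one, and the jammer sends zero when it is not. In both cases, the converse for the Gaussian channel gives $C\le C^*$.

Now let $P\le2\Lambda$. Call $m$ *safe at* $\mathbf s$ if its error probability is below $1/2$ for every feasible jamming vector of the form $(f(m',\mathbf s)-f(m,\mathbf s))/2$. Each message is safe at $\mathbf S$ with probability at least $1-2P_e$.

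Two messages that are safe at the same $\mathbf s$ have codewords more than $2\lambda$ apart, since otherwise the jammer could move both to their midpoint. As $P\le2\Lambda$, these codewords have negative inner product. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products [16]. Hence $M(1-2P_e)\le n+1$, and $C=0$. ∎

## V. Proof of Theorem 2

We play two attacks against each other. The threat of a push to a midpoint forces every law close to that of $\mathbf S+\mathbf X$ to have large divergence from the law of $\mathbf S$. On the other hand, a code that is nearly optimal against cancellation yields such a law with small divergence.

### A. Reduction to a Single Message

Let $R>0$ be achievable, and put $\rho=NR$ and $\gamma=N/Q=\mu^2-1$.

In this section, $\lambda$ is any number in $(0,\sqrt\Lambda)$. We set $b=w_1=1-\lambda$ and $w_2=1-\sqrt2\lambda$, and define $\theta$ accordingly. The bounds (3) and (4) are continuous in $\lambda$, so the theorem follows on letting $\lambda\uparrow\sqrt\Lambda$.

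Let $\nu_\kappa=\mathcal N(0,(Q+\kappa N)I_n)$ and $\nu=\nu_0$. For each message, define
$$\mathcal A_m=\big\{\mathbf v:\ \mathbb P(g(\mathbf v+\mathbf j+\mathbf Z)=m)\ge1-\sqrt{P_e}\ \text{ for all }|\mathbf j|\le\lambda\big\}.$$
This set is closed because $N>0$. Let $\mathcal A_m^+$ be the set of points within distance $\sqrt2\lambda$ of it.

For large $n$, points in different sets $\mathcal A_m$ are more than $2\lambda$ apart. If a point lies in several sets $\mathcal A_m^+$, its displacements to nearest points of those $\mathcal A_m$ therefore have pairwise negative inner products. So it lies in at most $n+1$ of them. The decoding regions are disjoint. Averaging over the messages gives one $m$ with
$$\nu(\mathcal A_m^+)+\nu_1\big(g^{-1}(m)\big)\le(n+2)e^{-nR}.\tag{10}$$
Fix this message and write $\mathcal A=\mathcal A_m$ and $\mathcal A^+=\mathcal A_m^+$.

We smooth the codeword slightly. Let $\eta=(\sqrt\Lambda-\lambda)/2$, let $\mathbf W$ be independent and uniform on $[-\eta,\eta]^n$, and redefine
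$$\mathbf X=(1-\eta)f(m,\mathbf S)+\mathbf W,\qquad\mathbf V=\mathbf S+\mathbf X .$$
Then $|\mathbf X|\le1$ and $|\mathbf X-f(m,\mathbf S)|\le2\eta$.

The worst-case error given $\mathbf S$ has mean at most $P_e$, since by continuity the jammer may restrict itself to a countable dense set of vectors. Markov's inequality then gives $\mathbb P(\mathbf V\in\mathcal A)\ge1-\sqrt{P_e}$.

### B. Some Important Lemmas

For a random vector, put $\|\mathbf T\|^2=\mathbb E|\mathbf T|^2$. Let $W_2$ be the corresponding Wasserstein distance, that is, the least value of $\|\mathbf T-\mathbf T'\|$ over couplings of two laws. For a law $q$, define
$$H(q)=\frac Nn\,D(q\,\|\,\nu).$$
We write $H(\mathbf T)$ when $q$ is the law of $\mathbf T$. The first lemma is the convexity of relative entropy along generalized geodesics.

**Lemma 8** ([18, Propositions 9.3.2 and 9.3.9], after [17]). Let $p,q_0,q_1$ be laws with finite $H$. Let $\mathbf T_0,\mathbf T_1$ be the images of one vector with law $p$ under the $W_2$-optimal maps from $p$ to $q_0,q_1$. For $0\le s\le1$,
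$$H\big((1-s)\mathbf T_0+s\mathbf T_1\big)\le(1-s)H(q_0)+sH(q_1)-\tfrac\gamma2s(1-s)\|\mathbf T_0-\mathbf T_1\|^2 .$$

Inequality (10) constrains vectors that are surely close to $\mathbf V$. After a suitable conditioning, it also constrains those that are close in mean square.

**Lemma 9.** Fix $y\in(w_2,1)$. There is $p_0>0$ such that, for all large $n$, some event $E\subseteq\{\mathbf V\in\mathcal A\}$ determined by $\mathbf V$ has $\mathbb P(E)\ge p_0$ and the following property. If $p_E$ is the law of $\mathbf V$ given $E$, then, uniformly in $q$,
$$W_2(q,p_E)\le1-y\quad\Longrightarrow\quad H(q)\ge\rho-o(1).$$

From here on, $(\mathbf S,\mathbf X)$ is conditioned on $E$. Then $h_0:=H(\mathbf S)\le\frac Nn\log(1/p_0)=o(1)$. For laws with finite second moment, define
$$\xi(q)=1-W_2(q,p_E).$$
This measures how far $q$ has advanced from $\mathbf S$ toward $\mathbf V$.

**Lemma 10.** Let $\gamma'\in\{0,\gamma\}$ and $a>0$ satisfy $ay+\gamma'y^2/2<\rho$. For all large $n$ there is $t=t_n\ge0$ such that every $q$ satisfies
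$$H(q)\ge ay+(a+t)\big(\xi(q)-y\big)+\tfrac{\gamma'}2\xi(q)^2 .$$

Next we interpolate between the state and the output under cancellation. For $0<\kappa\le1$, let
$$\mathbf Y_\kappa=\mathbf S+\kappa b\mathbf X+\sqrt\kappa\,\mathbf Z,$$
and let $q_\kappa$ be its density. Define
$$\bar{\mathbf X}=\mathbb E[\mathbf X\mid\mathbf Y_\kappa],\qquad\boldsymbol\zeta=N\,\nabla\log\frac{q_\kappa}{\nu_\kappa}(\mathbf Y_\kappa),$$
where $\nabla$ is the ordinary gradient. Put
$$\varepsilon(\kappa)=1-\|\bar{\mathbf X}\|^2,\qquad d(\kappa)=\|\boldsymbol\zeta-b\bar{\mathbf X}\|,\qquad\delta(\kappa)=\kappa b^2+2h_0-\frac{2N}nD(q_\kappa\|\nu_\kappa).$$
Thus $\delta$ is the deficit from the largest possible divergence.

**Lemma 11.** Let $0<\kappa\le1$, $x=\kappa b$ and $\mathbf T_\kappa=\mathbf S+x\bar{\mathbf X}$. Then
$$\delta'(\kappa)=b^2\varepsilon+d^2,\qquad\delta(\kappa)\ge\kappa(1+\gamma\kappa)d^2,\tag{11}$$
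$$H(\mathbf T_\kappa)\le h_0+xb+\tfrac\gamma2x^2+x(1+\gamma\kappa)\big(d-\tfrac b2\varepsilon\big),\tag{12}$$
$$\|\mathbf V-\mathbf T_\kappa\|^2\le(1-x)^2+x(2-x)\varepsilon.\tag{13}$$

### C. Rate Analysis

We have $\mathbf Y_1=\mathbf V-\lambda\mathbf X+\mathbf Z$ and $\mathbf V\in\mathcal A$. So $\mathbf Y_1$ is decoded to $m$ with probability $1-o(1)$. By (10) and data processing, $D(q_1\|\nu_1)\ge n(R-o(1))$. Hence
$$\delta(1)\le b^2-2\rho+o(1).\tag{14}$$

*Proof of (3).* If $\theta=0$, the claim follows from (14) and $\delta(1)\ge0$. Otherwise, fix $0<z<\min\{\theta,\theta_0\}$, and set
$$y=\frac{b(1-z)}{1+\mu},\qquad a=b(1+\mu z).$$
Then $w_2<y<1$, and direct computation gives
$$ay+\tfrac\gamma2y^2=\tfrac12b^2(1-z^2).\tag{15}$$
Suppose, for a contradiction, that $2\rho>b^2(1-z^2)$. Then Lemma 10 applies with $\gamma'=\gamma$.

Since $\theta>0$, we have $w_1>2w_2$, that is, $1/\lambda<2\sqrt2-1$. For $x\le b$, this gives
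$$\frac{2-x}{2(1-x)}\le\frac{1+\lambda}{2\lambda}<\sqrt2 .$$
By (13) and the concavity of the square root, the law of $\mathbf T_\kappa$ therefore has $\xi\ge x-\sqrt2x\varepsilon$. Using $\xi^2/2\ge x^2/2+x(\xi-x)$ in Lemma 10, we obtain
$$H(\mathbf T_\kappa)\ge ax+t(x-y)+\tfrac\gamma2x^2-\sqrt2\,x\varepsilon\,(a+t+\gamma x).$$

Put $\tilde d=(1+\gamma\kappa)d$ and $\tilde\varepsilon=(1+\gamma\kappa)\varepsilon$. Since $a\ge b$, we have $(a+\gamma x)\varepsilon\le a\tilde\varepsilon$. Comparing with (12) and dividing by $x$ gives
$$\tilde d\ \ge\ \mu bz+t\Big(1-\frac yx-\sqrt2\,\tilde\varepsilon\Big)-\Big(\sqrt2a-\frac b2\Big)\tilde\varepsilon-\frac{h_0}x.\tag{16}$$

We average this inequality with a weight chosen to dispose of the unknown $t$. Let $\tau=\kappa/(1+\gamma\kappa)$, which ranges over $(0,\mu^{-2}]$. Write $\operatorname{Av}$ for the average under the probability density proportional to $\tau^\mu$ on this interval. Since $1/\kappa=1/\tau-\gamma$,
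$$\operatorname{Av}(1/\kappa)=\mu(\mu+1)-\gamma=\mu+1,\qquad\operatorname{Av}(1-y/x)=z.\tag{17}$$

By (11), $\delta\ge\tau\tilde d^{\,2}$ and $\mathrm d\delta/\mathrm d\tau\ge\tilde d^{\,2}+b^2\tilde\varepsilon$. Therefore
$$\frac{\mathrm d}{\mathrm d\tau}(\tau^\mu\delta)\ge\tau^\mu\big((\mu+1)\tilde d^{\,2}+b^2\tilde\varepsilon\big).$$
Let $\bar d=\operatorname{Av}\tilde d$ and $\bar\varepsilon=\operatorname{Av}\tilde\varepsilon$. Integrating and applying Jensen's inequality gives
$$\mu^2\delta(1)\ge\bar d^{\,2}+\frac{b^2\bar\varepsilon}{\mu+1}.\tag{18}$$

By (14) and our supposition, $\limsup\delta(1)<b^2z^2$. For large $n$, (18) then implies
$$\bar\varepsilon\le(\mu+1)\mu^2z^2\le2\mu^3z^2\le\tfrac25z .$$
So the coefficient of $t$ in the average of (16), namely $z-\sqrt2\bar\varepsilon$, is nonnegative. Also, $\mu z\le1/5$ gives $\sqrt2a-b/2\le1.2\,b$. Hence
$$\bar d\ge\mu bz-1.2\,b\,\bar\varepsilon-o(1).$$
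Insert $\bar d^{\,2}\ge2\mu bz\,\bar d-(\mu bz)^2$ into (18) to get
$$\mu^2\delta(1)\ge\mu^2b^2z^2+b^2\bar\varepsilon\Big(\frac1{\mu+1}-2.4\,\mu z\Big)-o(1).$$
The bracket is nonnegative, because $2.4\mu z\le0.48/\mu^2\le1/(\mu+1)$. Thus $\liminf\delta(1)\ge b^2z^2$, a contradiction.

We conclude that $2\rho\le b^2(1-z^2)$. Letting $z\uparrow\min\{\theta,\theta_0\}$ proves (3).

*Proof of (4).* Take any $y\in(w_2,1)$ and $0<a<\rho/y$. Lemma 10 with $\gamma'=0$ implies $\xi(q)\le y+H(q)/a$. By (13), the law of $\mathbf T_\kappa$ satisfies
$$\xi\ge\tfrac12\big(1-\|\mathbf V-\mathbf T_\kappa\|^2\big)\ge\tfrac12x(1-\varepsilon).$$

Fix $\kappa$. Since $\delta(\kappa)\le\kappa b^2+2h_0$, (11) gives $(1+\gamma\kappa)d\le\mu b+o(1)$. Then (12) gives
$$H(\mathbf T_\kappa)\le xb\big(1+\tfrac\gamma2+\mu\big)+o(1)=\tfrac12xb(1+\mu)^2+o(1).$$
Combining these bounds,
$$1-\varepsilon(\kappa)\le\min\Big\{1,\frac{2y}{\kappa b}\Big\}+\frac{b(1+\mu)^2}a+o(1).$$

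By (11) and (14), the number $\chi=2\rho/b^2$ is at most $\int_0^1(1-\varepsilon)\,\mathrm d\kappa+o(1)$. Put $s=\sqrt{2y/b}$, and note that $\min\{1,s^2/\kappa\}\le s/\sqrt\kappa$. Apply the reverse Fatou lemma, and then let $a\uparrow\rho/y$. This yields
$$\chi\le2s+\frac{(1+\mu)^2s^2}{\chi},$$
and hence $\chi\le(3+\mu)s$. Letting $y\downarrow w_2$ proves (4). ∎

## VI. Proof of Theorem 3

We return to $\lambda=\sqrt\Lambda$ and $b=w_1$, and let $\gamma=\mu^2-1$ be the limit of $N/Q$.

*Achievability:* Put $a=b(1+\mu\theta)$ and fix $0<\rho<b^2(1-\theta^2)/2$. Identity (15) with $z=\theta$, together with $b(1-\theta)/(1+\mu)\le w_2$, gives
$$\rho<aw_2+\tfrac\gamma2w_2^2.\tag{19}$$
We show that $R=\rho/N$ is achievable for large $N$, using $\alpha=a/N$.

Suppose first that $\gamma=0$. Then $NR_1(\alpha)\to ab-a^2/2=b^2(1-\theta^2)/2$, and (9) gives $NR_2(\alpha)\ge aw_2-o(1)$. The claim follows from (1) and (19).

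Now suppose that $\gamma>0$. Take $\beta=\beta_0/N$, where $\beta_0=b+(a-b)/\mu^2$. The left side of (C1) equals
$$1-\frac1N\Big[2b\beta_0-\beta_0^2-\frac{(a-\beta_0)^2}\gamma\Big]+o(1/N)=1-\frac{b^2(1-\theta^2)}N+o(1/N).$$
So (C1) holds for large $N$.

Every $u'$ in (C2) satisfies $u_1'^2+u_2'^2\le\alpha^2Q+2R$, which tends to zero. Uniformly in $u'$, we therefore have $|u-u'|\to\sqrt2$ and
$$\langle v,u-u'\rangle\ge1+\alpha Q-\sqrt{\alpha^2Q^2+2RQ}-o(1)=1-y'-o(1),$$
where $y'>0$ solves $ay'+\gamma y'^2/2=\rho$. By (19), $y'<w_2=1-\sqrt2\lambda$. So (C2) also holds for large $N$.

*Converse:* The bound (3) is continuous in $\mu$, so it gives (5) when $\theta\le\theta_0$. If $\theta>0$, it also gives $\limsup2\sigma^2C<w_1^2$. By (2), $C(\sigma_S)/C(0)\to1$ exactly when $\theta=0$, which is condition (6). ∎

## VII. Discussion

A decoder that knows $\mathbf S$ can subtract it and achieve $C(0)$. Corollary 4 thus shows that knowledge of the interference can be worth much less at the encoder than at the decoder. This contrasts with [1] and [3], where the two are equivalent, and with [7], where the interference can help.

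We have not determined the capacity for all parameters. At low signal-to-noise ratio, our bounds do not meet when $\theta>\theta_0$. As $P\downarrow2\Lambda$, they place the limiting values of $\sigma^2C$ between the orders $w_2$ and $\sqrt{w_2}$. At $\sigma=\sigma_S=0$, the problem is that of the optimal rate of spherical codes. Theorem 1(b) shows that interference does not cost the GV rate, but it does not show that $C(\sigma_S)=C(0)$ when $\sigma=0$.

Finally, our converses use the jammer's ability to compute the codeword. They do not cover encoders with private randomness hidden from the jammer.

## VIII. Conclusion

For deterministic codes under maximal error, a jammer who knows the message and the state can make known interference costly. When the noise is strong enough, the threshold is $P=(9-4\sqrt2)\Lambda$. Above it, dirty paper coding achieves the interference-free capacity at every interference power. Between $2\Lambda$ and the threshold, no code does so once the interference is strong, and the fraction of capacity retained can be arbitrarily small.

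## Appendix

### A. Proof of Lemma 6

Fix $\mathbf t$, and let $\Xi$ be the sum of $\min\{1,n^3\phi_{\mathbf t}\}$ over all codewords. A ball of radius $r$ lies within distance $r$ of any subspace through its centre. By Lemma 5, each $\phi_{\mathbf t}$ therefore has mean at most $(r/\sqrt{P_U})^{n-2}$.

Use independence, the inequality $e^s\le1+2s$ on $[0,1]$, and (7). For large $n$,
$$\mathbb Ee^{\Xi}\le\exp\big(O(n^3e^{-n\epsilon})\big)\le2 .$$
So $\mathbb P(\Xi>n^2)\le2e^{-n^2}$. A union bound gives $\Xi\le n^2$ for all $\mathbf t\in\mathcal T$ with probability tending to one. Both assertions follow from this inequality. ∎

### B. Proof of Lemma 7

With $\beta=\alpha$, we have $|u-\beta v|=1-\alpha$, and the left side of (C1) is $e^{-2R_1(\alpha)}$.

For (C2), put $\ell=|u-u'|$ and $s=|u_1-u_1'|/\ell$. If $R<R_2(\alpha)$, then
$$\ell\sqrt{1-s^2}\ge|u_3'|\ge e^{-R}>2\sqrt{1-s^2}\,(A+Bs),$$
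so $\ell/2>A+Bs$. Since $|u'|=|u|$, we have $\langle u,u-u'\rangle=\ell^2/2$. Also, $\alpha v=u-(B,0,0)$. Hence
$$\alpha\langle v,u-u'\rangle\ge\ell(\ell/2-Bs)>\alpha\lambda\ell .$$

The lower bound in (8) follows by taking $s=1/\sqrt2$ in the definition of $R_2$. For the upper bound, subtract $4(1-s^2)(A+Bs)^2$ from the right side of (8). The result is
$$4s^2A^2+\big(2\sqrt2-8s(1-s^2)\big)AB+(1-2s^2)^2B^2 .$$
For $s\ge1/\sqrt2$, every coefficient is nonnegative. For $s\le1/\sqrt2$, the outer terms sum to at least $4s(1-2s^2)AB$, so the whole expression is at least $(2\sqrt2-4s)AB\ge0$. ∎

### C. Proof of Lemma 9

First condition on $\{\mathbf V\in\mathcal A\}$, which has probability at least $1/2$, and let $p$ be the resulting law of $\mathbf V$. Its density is at most $2(2\eta)^{-n}$, and $\|\mathbf V\|^2\le2(\sqrt Q+1)^2$. So $H(p)\le K_0$ for a constant $K_0$ independent of $n$. The conditional law of $\mathbf S$ has $H=o(1)$ and lies within $W_2$ distance $1$ of $p$.

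Let $r_0=1-w_2=\sqrt2\lambda$, $\Delta=y-w_2$ and $\omega=\Delta^2/8$. Put $\beta_j=\frac\rho8(1+\omega)^j$ for $0\le j\le L$, where the constant $L\ge1$ satisfies $\beta_L\ge8K_0/r_0^2$. As in [21], let $q^{(j)}$ minimize
$$F_j(q)=H(q)+\beta_jW_2^2(q,p).$$
A minimizer exists because the sublevel sets of $H$ are weakly compact and $W_2$ is weakly lower semicontinuous. Let $\mathbf T_j$ be the image of $\mathbf V$ under the optimal map to $q^{(j)}$, and put $D_j=\|\mathbf V-\mathbf T_j\|^2$.

*Claim:* With probability at least $1/2$, some $j\in\{1,\dots,L\}$ satisfies
$$1-y\le|\mathbf V-\mathbf T_j|\le r_0.\tag{20}$$

*Proof of Claim:* Comparing $q^{(0)}$ with the law of $\mathbf S$ gives $H(q^{(0)})\le\rho/8+o(1)$ and $D_0\le2$. By (10) and data processing,
$$\mathbb P(|\mathbf V-\mathbf T_0|\le r_0)\le q^{(0)}(\mathcal A^+)\le\tfrac18+o(1).$$
Comparing $q^{(L)}$ with $p$ gives $D_L\le r_0^2/8$. So $\mathbb P(|\mathbf V-\mathbf T_L|>r_0)\le1/8$.

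By Lemma 8, the value of $F_j$ at the law of $(1-s)\mathbf T_j+s\mathbf T_k$ is at most
$$(1-s)F_j(q^{(j)})+sF_j(q^{(k)})-\beta_js(1-s)\|\mathbf T_j-\mathbf T_k\|^2 .$$
Using minimality and letting $s\downarrow0$ gives
$$F_j(q^{(k)})-F_j(q^{(j)})\ge\beta_j\|\mathbf T_j-\mathbf T_k\|^2 .$$
Add this inequality for the pairs $(j,j+1)$ and $(j+1,j)$. We obtain
$$\|\mathbf T_j-\mathbf T_{j+1}\|^2\le\frac{\omega}{2+\omega}(D_j-D_{j+1}).$$
These bounds sum to at most $\omega$. So the probability that some step $|\mathbf T_j-\mathbf T_{j+1}|$ exceeds $\Delta$ is at most $1/8$.

Outside these three exceptional events, the sequence $|\mathbf V-\mathbf T_j|$ starts above $r_0$, ends at or below $r_0$, and moves in steps of at most $\Delta$. Its first value not exceeding $r_0$ satisfies (20), since $r_0-\Delta=1-y$. This proves the claim.

Choose $j$ for which the event $E$ in (20) has probability $p_1\ge1/(2L)$. Its probability before the initial conditioning is at least $p_0=1/(4L)$. Write $q^{(j)}=p_1q'+(1-p_1)q''$, where $q'$ and $q''$ are the laws of $\mathbf T_j$ given $E$ and given its complement. The law $q'$ is carried by $\mathcal A^+$, so (10) gives $H(q')\ge\rho-o(1)$.

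Suppose that $W_2(q,p_E)\le1-y$. By the lower bound in (20), replacing $q'$ with $q$ in this mixture does not increase its $W_2$ distance from $p$. By minimality, the replacement cannot decrease $H$. The divergence of a two-component mixture is at most the average of the two divergences, and at least that average minus $\log2$. Consequently,
$$H(q)\ge H(q')-\frac{N\log2}{np_1}\ge\rho-o(1).\qquad∎$$

### D. Proof of Lemma 10

Fix $c$ with $ay<c<\rho-\gamma'y^2/2$. Consider the planar set
$$\mathcal P=\big\{\big(\xi(q),\ H(q)-\tfrac{\gamma'}2\xi(q)^2\big):\ H(q)<\infty\big\}.$$
Take two such laws, with values $\xi_0\le y\le\xi_1$ and $H_0,H_1$, and write $y=(1-s)\xi_0+s\xi_1$.

Apply Lemma 8 with base $p_E$. By the triangle inequality, the interpolated law lies within distance $1-y$ of $p_E$, and $\|\mathbf T_0-\mathbf T_1\|\ge\xi_1-\xi_0$. Lemma 9 therefore gives
$$(1-s)H_0+sH_1-\tfrac{\gamma'}2s(1-s)(\xi_1-\xi_0)^2\ge\rho-o(1).$$
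Moreover, $(1-s)\xi_0^2+s\xi_1^2=y^2+s(1-s)(\xi_1-\xi_0)^2$. Hence, for large $n$, every chord of $\mathcal P$ has height at least $c$ where it meets the abscissa $y$.

The set $\mathcal P$ has points on both sides of $y$. The law $p_E$ has $\xi=1$. The law of $\mathbf S$ has $\xi\ge0$ and $H=h_0=o(1)$, so Lemma 9 forces $\xi<y$.

It follows that some line of finite slope through $(y,c)$ lies below $\mathcal P$. Testing this line at the law of $\mathbf S$ shows that its slope is at least $(c-h_0)/y$, which exceeds $a$ for large $n$. Write the slope as $a+t$, and use $c>ay$. ∎

### E. Proof of Lemma 11

The densities satisfy
$$\partial_\kappa q_\kappa=-\operatorname{div}(b\bar{\mathbf X}q_\kappa)+\tfrac N2\nabla^2q_\kappa,\qquad\partial_\kappa\nu_\kappa=\tfrac N2\nabla^2\nu_\kappa,$$
where $\nabla^2$ is the Laplacian. The density $q_\kappa$ is a Gaussian convolution of a law with Gaussian tails. So it and its derivatives have Gaussian decay, while $\nabla\log q_\kappa$ grows at most linearly [22], locally uniformly in $\kappa$. We may thus differentiate under the integral and integrate by parts:
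$$\frac{2N}n\frac{\mathrm d}{\mathrm d\kappa}D(q_\kappa\|\nu_\kappa)=2b\,\mathbb E\langle\bar{\mathbf X},\boldsymbol\zeta\rangle-\|\boldsymbol\zeta\|^2=b^2(1-\varepsilon)-d^2 .$$
This is the identity in (11).

Let $\Gamma$ be the law of $(\mathbf S',\mathbf S'+\sqrt\kappa\mathbf Z)$, where $\mathbf S'\sim\nu$. Its marginals are $\nu$ and $\nu_\kappa$. By the chain rule and convexity,
$$\tfrac NnD(P_{\mathbf S,\mathbf Y_\kappa}\|\Gamma)\le h_0+\tfrac12\kappa b^2 .$$
Under $\Gamma$, given that the second vector is $\mathbf y$, the first is Gaussian with mean $\mathbf y/(1+\gamma\kappa)$ and variance $\kappa N/(1+\gamma\kappa)$ per coordinate. Under the true law, the identity $\mathbb E[\sqrt\kappa\mathbf Z\mid\mathbf Y_\kappa]=-\kappa N\nabla\log q_\kappa(\mathbf Y_\kappa)$ gives
$$\mathbb E[\mathbf S\mid\mathbf Y_\kappa]=\frac{\mathbf Y_\kappa}{1+\gamma\kappa}+\kappa(\boldsymbol\zeta-b\bar{\mathbf X}).$$

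Adding a square-integrable function $\mathbf F$ of $\mathbf Y_\kappa$ to $\mathbf S$ leaves its conditional entropy unchanged. Only the quadratic part of the divergence changes, so
$$\tfrac NnD(P_{\mathbf S+\mathbf F,\mathbf Y_\kappa}\|\Gamma)\le h_0+\frac{\kappa b^2}2+(1+\gamma\kappa)\Big(\mathbb E\langle\boldsymbol\zeta-b\bar{\mathbf X},\mathbf F\rangle+\frac{\|\mathbf F\|^2}{2\kappa}\Big).\tag{21}$$

Take $\mathbf F=-\kappa(\boldsymbol\zeta-b\bar{\mathbf X})$ in (21), and keep only the second marginal. This proves the inequality in (11).

Next take $\mathbf F=x\bar{\mathbf X}$, and keep only the first marginal. Since $\|\bar{\mathbf X}\|\le1$,
$$H(\mathbf T_\kappa)\le h_0+\frac{xb}2+(1+\gamma\kappa)\Big(xd+\frac{xb(1-\varepsilon)}2\Big),$$
which is (12). Finally,
$$\|\mathbf V-\mathbf T_\kappa\|^2=\|\mathbf X-x\bar{\mathbf X}\|^2=\|\mathbf X\|^2-x(2-x)(1-\varepsilon),$$
and $\|\mathbf X\|\le1$ gives (13). ∎
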